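# Local Steps Let Federated Averaging Learn Cryptographically Hard Functions: A Hierarchical Feature Learning Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Local steps were introduced into Federated Learning (FL) to save communication, but they also change which features a network learns. Bao et al. (2024) proved a generalization benefit by comparing unaveraged local models with one gradient descent (GD) baseline. This paper asks how large the benefit can be for the *shared* model against *arbitrary* efficient baselines. We show that, for every polynomial-size Boolean formula and every input distribution, an i.i.d. sample can be divided among clients so that logarithmically many rounds of layerwise FedAvg learn the formula in polynomial time. The network has random, target-independent wiring and one trainable gain per unit. Under a standard cryptographic assumption, there are formulas for which no polynomial-time algorithm beats random guessing once the same examples are pooled. The positive result holds whenever the clients' subpopulations form a hierarchy, a condition that we obtain from the Karchmer–Wigderson description of circuits. A separation persists when all client distributions are within an inverse polynomial of each other. The result extends to branching programs and, if local datasets may overlap, to all polynomial-size circuits.

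## 1. Introduction

Centralized training on the pooled data is the usual benchmark in FL, and most analyses of FedAvg (McMahan et al., 2017) bound what local steps lose against it. Bao et al. (2024) found a mechanism that points the other way. A feature may predict the label on one client and the opposite label on others. It then cancels in the averaged gradient, while local training amplifies it.

Their analysis leaves the reach of this mechanism open. The features are orthogonal input directions, and the negative result concerns one network trained by one algorithm. The successful local models are never averaged. Their result on one-shot averaging uses another parameter regime, where the separation is in communication rounds. This leads to our question: *Can local steps and repeated averaging produce one shared model that no efficient algorithm could learn from the pooled data?*

We prove that they can. The data model has two ingredients.

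1. **Subpopulation heterogeneity.** Clients share one labeling rule but see different parts of each class.
2. **Hierarchy.** Some clients have easy problems, and others have problems assembled from those of two simpler clients. For example, one client separates cats from cars, a second separates dogs from cars, and a third separates both animals from cars.

The algorithm is not told how the clients are related, and it receives no intermediate labels.

Each round adds a random layer to the network. Through a cubic output activation, local steps amplify one unit per client. Averaging keeps all of these units, so the next layer contains simple combinations of features found by different clients. The shared network therefore climbs one level of the hierarchy per round.

The contributions are the following.

- We prove that the shared model generalizes on hierarchical federations (Theorem 2). Every Boolean circuit gives rise to such a federation without changing the pooled distribution. Hence all polynomial-size formulas are learned in polynomial time and $O(\log d)$ rounds, even with arbitrary label noise.
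- For some of these federations, every efficient algorithm fails on the pooled sample (Theorem 1). This covers global updates with any architecture, loss, initialization and step sizes. It also covers any one client training alone.
- A separation remains at inverse-polynomial heterogeneity (Theorem 3), and FedAvg also learns targets of polynomial depth (Theorem 4).

## 2. Related Work

**Benefits of Local Steps.** Optimization analyses compare the convergence rates of Local SGD and mini-batch SGD (Woodworth et al., 2020; Patel et al., 2026). Gu et al. (2023) study sharpness under homogeneous data. Collins et al. (2022) show that FedAvg, unlike distributed GD, recovers a linear representation in multi-task regression. Huang et al. (2024) compare FedAvg with purely local training. The closest work is Bao et al. (2024), from which we take the cubic activation and the idea of features that cancel across clients. None of these works separates FedAvg from all efficient learners on the pooled data.

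**Learning Circuits with Side Information.** Rivest & Sloan (1988) learn a circuit gate by gate from a teacher who labels each gate, and they identify the problem of accumulating errors. Daniely (2026) shows that layerwise SGD learns deep hierarchies when each example carries the labels of all levels. Malach & Shalev-Shwartz (2019) learn tree circuits whose gates correlate with the label. Medvedev et al. (2026) learn every circuit from a target-dependent training distribution. Their distribution encodes the circuit, and a specially built network decodes it. Here the pooled distribution is unchanged, the network is random, and every client simply fits the original label.

**Feature Learning.** Our local analysis is a version of the tensor power method and the initialization lottery (Allen-Zhu & Li, 2023; Jelassi & Li, 2022). Selecting pairwise combinations layer by layer goes back to Ivakhnenko (1971). Abbe et al. (2021) analyze layerwise training with sparse random wiring. Training only the gains of a random network is studied by Frankle et al. (2021), and growing a network across federated rounds by Wang et al. (2022). The relation between circuits and nested pairs of positive and negative sets is due to Karchmer & Wigderson (1990) and Razborov (1995).

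## 3. Problem Setup

### 3.1. Notations

Inputs lie in $\{\pm1\}^d$ and labels in $\{\pm1\}$. We write $\vee$ for the maximum, $\wedge$ for the minimum, and set $\operatorname{sign}(0)=1$.

A *circuit* has $\vee$ and $\wedge$ gates of fan-in two. Its leaves are literals $\pm x_k$ or constants. A *wire* is a leaf or a gate, and we identify it with the function it computes. The size $S$ is the number of wires, and leaves have depth one. Every polynomial-size formula has an equivalent circuit of depth $O(\log d)$ (Spira, 1971).

### 3.2. Heterogeneous data distribution

A *federation* is a distribution on triples $(x,y,c)$, where $c\in\{0,\dots,N-1\}$ is a client. Let $\mu_c(x,y)$ be the probability of the triple. The pooled distribution is $P=\sum_c\mu_c$. We draw $n$ independent triples, and client $c$ receives the $n_c$ pairs addressed to it as its dataset $\mathcal Z_c$. For a classifier $\phi$, put
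$$e_c(\phi)=\mu_c\{\phi(x)\ne y\},\qquad \operatorname{err}(\phi)=P\{\phi(x)\neq y\}.$$

**Definition 3.1 (Hierarchy).** *Fix $\kappa,K\ge1$. Client $c$ is* built from *clients $a$ and $b$ if, for some label $s$ and all $x$,*
$$\begin{aligned}\mu_c(x,s)&\le\kappa\max\{\mu_a(x,s),\mu_b(x,s)\},\\ \mu_c(x,-s)&\le\kappa\min\{\mu_a(x,-s),\mu_b(x,-s)\}.\end{aligned}\tag{1}$$

- *A client has level one if a literal or a constant equals $y$ on the support of its distribution.*
- *A client has level at most $\ell+1$ if it has level one or is built from two clients of level at most $\ell$.*
- *The federation is $(D,\kappa,K,\beta)$-hierarchical if some client $\bar c$ of level at most $D$ satisfies $P\le K\mu_{\bar c}$ outside a set of $P$-measure at most $\beta$.*

Thus one class of $c$ is divided between $a$ and $b$, and the other class is seen by both. Clients outside the hierarchy are unrestricted.

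We call client $0$ a *hub* if $\mu_0=(1-\lambda)P$ with $\lambda\le1/10$. A hub models a large generic dataset held alongside small specialized ones.

**Definition 3.2 (Circuit federation).** *Fix any distribution $P$, a circuit $f$ of size $S$ and depth $D$, and parameters $\lambda\in(0,1/10]$ and $h\in(0,1]$. There is a hub, and there are two clients $(g,+)$ and $(g,-)$ for each wire $g$, with*
$$\mu_0=(1-\lambda)P,\qquad \mu_{g,\pm}(x,y)=\frac{\lambda}{2S}\bigl(1\pm h\,y\,g(x)\bigr)P(x,y).$$

Each wire is a confounding feature: it leans toward the label on one client and against it on another. The two tilts cancel exactly, so the pooled distribution is $P$.

When $h=1$, client $(g,+)$ sees the examples on which $g(x)=y$. If $g=a\vee b$, then (1) holds for the corresponding clients with $s=+1$ and $\kappa=1$. If $g=a\wedge b$, it holds with $s=-1$. The federation is therefore $(D,1,S/\lambda,\operatorname{err}(f))$-hierarchical.

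### 3.3. Learner model and algorithms

The network has $m$ units per layer. Starting from $z^0=x$, define
$$\psi^\ell=\operatorname{sign}(W^\ell z^{\ell-1}+b^\ell),\qquad z^\ell_j=u^\ell_j\psi^\ell_j,\qquad F^\ell(x)=\sum_{j\in[m]}(z^\ell_j)^3 .$$
The weights $W^\ell$ and biases $b^\ell$ are random and fixed. The gains $u^\ell$ are trained with the sigmoid loss
$$L(u^\ell;\mathcal Z)=\frac1{|\mathcal Z|}\sum_{(x,y)\in\mathcal Z}\frac{1}{1+e^{yF^\ell(x)}}.$$

**GD with global updates.** For any model and any per-example loss, a global update uses the gradient $\sum_c(n_c/n)\nabla L(\,\cdot\,;\mathcal Z_c)$. This is the gradient on the pooled sample.

**FedAvg with local updates.** In round $\ell=1,\dots,T$, the server appends layer $\ell$ and broadcasts its initial gains. Each client performs $I$ steps of
$$u^{(t+1)}=u^{(t)}-\eta\nabla L(u^{(t)};\mathcal Z_c).$$
The server sets $u^\ell$ to the average of the results, with weights $n_c/n$. The final classifier is $\operatorname{sign}F^T$. All clients run the same procedure in every round.

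## 4. Main Results

**Parameter 1.** *Let $\delta\in(0,1)$, and let $M\ge\max\{M_0,d,N,n,T,4/\delta\}$ be an integer, where $M_0$ is a large absolute constant. Set $m=M^6$ and $\sigma=M^{-30}$. Initialize all parameters independently as follows.*

- *Each weight is $+1$ or $-1$ with probability $1/(2M)$ each, and $0$ otherwise.*
- *Each bias is uniform on $[-2M,2M]$.*
- *Each gain is $\sigma U_j$, with $U_j$ uniform on $[1/2,1]$.*

*Choose any $\eta\in(0,1]$ and $I$ with $M^{33}\le\eta I\le M^{60}$. Write $V=TN(N+d)^2+\log(8N/\delta)$.*

The exponents are not optimized. With $\eta=1$, training takes $\mathsf{poly}(M)$ arithmetic operations.

### 4.1. Every efficient method fails on the pooled data

**Assumption 1.** *There are circuits $C(k,x)$ of depth $O(\log d)$ and an efficiently samplable random key $k$ with the following property. Given polynomially many uniform inputs labeled by $C(k,\cdot)$, no polynomial-size adversary predicts the label of a fresh uniform input with non-negligible advantage.*

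This follows from the hardness of factoring or of the decisional Diffie–Hellman problem, by the pseudorandom functions of Naor & Reingold (2004).

**Theorem 1.** *Under Assumption 1, there is a random circuit $f$ of depth $O(\log d)$, whose graph is fixed, with the following property. Let $x$ be uniform, let $y=f(x)$, and take the circuit federation with any $\lambda$ and $h$. Fix a set $B$ of fewer than $d$ non-hub clients. Give a polynomial-time algorithm the pooled sample, together with the client of each example that belongs to the hub or to $B$. Then its expected test error is at least $1/2-d^{-\omega(1)}$.*

**Remark 4.1.** The theorem covers global updates on any polynomial-size model, with any efficient optimizer. It also covers FedAvg after the sample is re-split by an efficient rule, such as shuffling, label skew or clustering. The split in a positive result for all formulas must therefore depend on the target.

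### 4.2. FedAvg with local updates generalizes well

**Theorem 2.** *Suppose the federation is $(D,\kappa,K,\beta)$-hierarchical and Parameter 1 holds. Let $T\ge D+1$, let $0<\varepsilon\le1/2-\beta$, and assume*
$$n\ge 800\,K^2(2\kappa)^{2D}\,V/\varepsilon^2 .$$
*With probability at least $1-\delta$:*

- *(The shared network contains every feature.) For each client $c$ of level at most $D$, some unit $\phi$ of layer $D$ satisfies $e_c(\phi)\le\varepsilon$.*
- *(The shared network generalizes.) If client $0$ is a hub, then $\operatorname{err}(\operatorname{sign}F^T)\le\beta+\varepsilon$.*

Applying this to Definition 3.2 with $h=1$ and $\lambda=1/10$ gives the separation.

**Corollary 4.2.** *Let $f$ be a polynomial-size formula and $P$ any distribution on labeled examples, with $\operatorname{err}(f)+\varepsilon\le1/2$. An i.i.d. sample from $P$ can be partitioned among $\mathsf{poly}(d)$ clients so that FedAvg reaches test error $\operatorname{err}(f)+\varepsilon$ with probability at least $1-\delta$. It uses $O(\log d)$ rounds and $\mathsf{poly}(d,1/\varepsilon,1/\delta)$ samples and operations. For the targets of Theorem 1, this error is $\varepsilon$, while every efficient learner on the same pooled sample has expected error at least $1/2-d^{-\omega(1)}$.*

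**Remark 4.3.** The specialized clients may hold any inverse-polynomial share $\lambda$ of the data. The hub serves only to select the output unit, and by Theorem 1 it cannot learn by itself. Without a hub, one can train the last layer by $I$ global updates. The same proof then applies, with the pooled sample as the only client in that layer.

## 5. Analysis of Learning from Pooled Data

*Proof of Theorem 1.* Draw independent keys and let $f(x)=\prod_{i=1}^dC(k_i,x)$. Build its circuit from $d$ disjoint blocks, each computing $C(k_i,x)$ and its negation, followed by a balanced parity tree. Key bits are constant leaves. The depth is $O(\log d)$.

Since $|B|<d$, some block $i$ contains no wire with a client in $B$. Given examples labeled by $C(k_i,\cdot)$, we simulate the algorithm's input. Sample the other keys and compute the labels $f(x)$. Send each example to the hub with probability $1-\lambda$, and otherwise choose a uniform wire $g$.

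If neither client of $g$ is in $B$, no identity is revealed. Otherwise $g$ lies outside block $i$. Its value is then computable from $x$, the other keys and the given label $C(k_i,x)$, so we can choose between $(g,+)$ and $(g,-)$ with the correct probabilities.

A prediction of $f$ at a fresh point, multiplied by the other $d-1$ factors, predicts $C(k_i,\cdot)$ with the same advantage. Assumption 1 makes this advantage negligible. □

## 6. Analysis of FedAvg with Local Updates

Fix a round and a client, and omit the layer index. The *score* and the *priority* of unit $j$ are
$$\gamma_j=\frac1{n_c}\sum_{(x,y)\in\mathcal Z_c}y\,\psi_j(x),\qquad \pi_j=U_j\max\{\gamma_j,0\}.$$
An empty client has all scores zero. Put $\Delta=M^{-16}$ and $\theta=(\log M)^{1/3}$.

**Lemma 6.1 (Local steps amplify one unit).** *Suppose a unit $\star$, called the winner, has $\pi_\star\ge\pi_j+\Delta$ for all $j\ne\star$. Then*
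$$\theta\le u_\star^{(I)}\le5\theta,\qquad 0<u_j^{(I)}\le2M^{-14}\quad(j\ne\star).$$
*If all priorities are zero, then $0<u_j^{(I)}\le 2M^{-14}$ for every $j$.*

The gains grow like solutions of $\dot u_j=\gamma_ju_j^2$ on a common clock. The winner reaches constant size first and saturates the loss, which nearly stops the clock for all other units.

Call a trained layer *sparse with active set $A$* if $|A|\le M$, its gains on $A$ lie in $[1/M,M]$, and its other gains lie in $(0,2M^{-14}]$. The input is sparse, with $A=[d]$, $\psi^0=x$ and unit gains. The *basic gates* over a set of functions are the two constants, the functions and their negations, and the $\vee$ or $\wedge$ of any two of these.

**Lemma 6.2 (A random layer offers every gate).** *Condition on the data and the first $\ell-1$ layers. Suppose layer $\ell-1$ is sparse with active set $A$. With probability at least $1-3/M^2$:*

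*(a) Every unit satisfies $\psi_j^\ell=\operatorname{sign}\bigl(\sum_{a\in A}W^\ell_{ja}z_a^{\ell-1}+b_j^\ell\bigr)$ on all inputs.*

*(b) Every basic gate over $\{\psi_a^{\ell-1}\}_{a\in A}$ is computed by a unit with $U_j>1-1/M$.*

*(c) Every client either has a winner or has all priorities zero.*

Together these lemmas describe the whole training process, for arbitrary data.

**Lemma 6.3 (Averaging keeps every client's feature).** *Fix any local datasets of total size $n$. With probability at least $1-3/M$, each client $c$ has a unit $\phi_c^\ell$ in each layer $\ell\le T$ of the shared network with the following properties. Let $\mathcal G^1$ be the basic gates over the input coordinates, and let $\mathcal G^{\ell+1}$ be the basic gates over $\{\phi_c^\ell\}_c$.*

*(a) The unit $\phi_c^\ell$ makes no more mistakes on $\mathcal Z_c$ than any member of $\mathcal G^1\cup\dots\cup\mathcal G^\ell$.*

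*(b) For $\ell\le T$, all $\phi^\ell_c$ and all members of $\mathcal G^\ell$ lie in a class $\mathcal H$ that depends only on $(d,N,T)$, with $\log|\mathcal H|\le TN(N+d)^2$.*

*(c) If $n_0\ge7n/8$ and $\phi_0^T$ errs on fewer than half of $\mathcal Z_0$, then $\operatorname{sign}F^T=\phi^T_0$.*

One difficulty remains. A client constrains its feature only on its own subpopulation. Elsewhere the feature may be unrelated to any wire of the target, so we cannot argue that the circuit is recovered. Condition (1) makes recovery unnecessary.

**Lemma 6.4 (Arbitrary local solutions combine).** *Suppose $c$ is built from $a$ and $b$ with label $s$. For any classifiers $\phi_a,\phi_b$, let $\chi=\phi_a\vee\phi_b$ if $s=+1$, and $\chi=\phi_a\wedge\phi_b$ if $s=-1$. Then*
$$e_c(\chi)\le\kappa\bigl(e_a(\phi_a)+e_b(\phi_b)\bigr).$$

*Proof.* If $\chi$ errs on $(x,s)$, then both classifiers err there, and the first line of (1) applies. If $\chi$ errs on $(x,-s)$, then at least one errs there, and the second line applies. Sum over the errors of $\chi$. □

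With zero errors, the lemma turns a hierarchy of depth $D$ into a circuit of depth at most $D$ and error at most $\beta$. Hierarchies therefore describe exactly the targets that circuits of the same depth do. Appendix A proves Lemmas 6.1–6.3, and Appendix B proves Theorem 2.

## 7. Weak Heterogeneity and Deep Targets

For $h\le1/3$, every client distribution in Definition 3.2 has density within $1\pm3h$ relative to $P$. If a model's per-example gradients have norm at most $G$, its local and global population gradients then differ by at most $3hG$. At $h=0$ the split is independent of the data, so Theorem 1 rules out every efficient federated protocol. An inverse-polynomial $h$ already changes this.

**Theorem 3.** *Consider a circuit federation with $y=f(x)$ and any $h\in(0,1]$. Suppose Parameter 1 holds, $T\ge D+1$, and $n\ge1152\,S^24^DV/(\lambda h)^2$. With probability at least $1-\delta$,*
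$$\operatorname{err}(\operatorname{sign}F^T)\le\frac12-\frac{h}{2^{D+3}}.$$

For logarithmic depth and $h=1/\mathsf{poly}(d)$, this advantage is inverse polynomial. Theorem 3 holds for every input distribution, and discarding examples according to $(x,y)$ preserves the rule that assigns them to clients. It can therefore serve as the weak learner in boosting by filtering (Freund, 1995). A majority vote of polynomially many such networks then has any desired inverse-polynomial error.

The factor $2^D$ in our bounds arises because an error can be inherited along many paths. The next theorem removes it in two settings.

**Theorem 4.** *Let $y=f(x)$, with any input distribution. Suppose Parameter 1 holds and $0<\varepsilon\le1/2$. In each case below, FedAvg has test error at most $\varepsilon$ with probability at least $1-\delta$.*

- *(Branching programs, disjoint data.) The target $f$ has a layered deterministic branching program with $S$ nodes and length $L$. We use a suitable federation with $O(S+d)$ clients and pooled distribution $P$, with $T=2L+2$ and $n=\mathsf{poly}(S,d,1/\varepsilon,\log(1/\delta))$.*
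- *(All circuits, overlapping data.) The target $f$ has a circuit of size $S$ and any depth $D$, and $T=D+1$. Draw an i.i.d. sample $\mathcal Z$ of size at least $V/\varepsilon$. Client $(g,\pm)$ holds all examples of $\mathcal Z$ with $g(x)=\pm y$, and client $0$ holds $9S$ copies of $\mathcal Z$.*

In the second case each example appears exactly $10S$ times. Global updates then see only the i.i.d. sample $\mathcal Z$, so Theorem 1 still applies to them. Appendix C proves both theorems.

## 8. Discussion

The grouping of examples into clients is a computational resource. Averaged gradients discard it. Local steps followed by averaging can use it to build deep features, and the resulting gap can be superpolynomial even when gradient dissimilarity is inverse-polynomially small.

The learner is stylized: it grows one layer per round, trains only gains, uses the sigmoid loss, and needs large polynomial resources. The results show what local steps can achieve, and they do not by themselves explain the gains observed on image benchmarks. We have not proved an analogue for joint training of a standard network. We also do not know whether disjoint local data suffice for all polynomial-size circuits.

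## A. Training Dynamics under Parameter 1

### A.1. Proof of Lemma 6.1

Let $\omega(v)=1/[(1+e^v)(1+e^{-v})]$ be the negative derivative of the sigmoid loss. It is even and satisfies
$$\tfrac14e^{-|v|}\le\omega(v)\le\min\{\tfrac14,e^{-|v|}\},\qquad |(\log\omega)'|\le1 .$$
By evenness, the local update is
$$u_j^{(t+1)}=u_j^{(t)}+3\eta\,(u_j^{(t)})^2\,\frac1{n_c}\sum_{(x,y)\in\mathcal Z_c}\omega(F(x))\,y\,\psi_j(x).$$

Suppose there is a winner. Its score is a positive multiple of $1/n_c$, so $\gamma_\star\ge1/M$ and $\pi_\star\ge1/(2M)$.

**Induction hypothesis.** *For all $r\le t$, we have $u_\star^{(0)}\le u_\star^{(r)}\le5\theta$, and $0<u_j^{(r)}\le2\sigma/\Delta=2M^{-14}$ for $j\ne\star$.*

This holds at $t=0$. Assume it for some $t<I$. The other units then contribute at most $\zeta:=8M^{-36}$ to $|F|$. Since $\psi_\star=\pm1$ and $\omega$ is even, every example has $\omega(F(x))=(1\pm2\zeta)\,\omega(u_\star^3)$. For all $j$ and $r\le t$, it follows that
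$$u_j^{(r+1)}=u_j^{(r)}+\alpha_r\gamma_{j,r}(u_j^{(r)})^2,\qquad \alpha_r=3\eta\,\omega\bigl((u_\star^{(r)})^3\bigr),\qquad|\gamma_{j,r}-\gamma_j|\le2\zeta.\tag{A.1}$$
Note that $|\alpha_r\gamma_{j,r}|\le1$.

*The winner stays bounded.* Its gain increases, by at most $6\eta u_\star^2e^{-u_\star^3}\le3$ per step. Once $u_\star\ge4\theta$, each increment is at most $96\eta\theta^2M^{-64}$. These later increments sum to at most one, because $\eta I\le M^{60}$. Hence $u_\star^{(t+1)}\le4\theta+4\le5\theta$.

*The clock stays bounded.* Let $\Lambda_{t+1}=\sum_{r\le t}\alpha_r$. For consecutive values $u<u'$ of the winner's gain, (A.1) gives
$$\alpha_r\gamma_{\star,r}=\frac1u-\frac1{u'}+\alpha_r\gamma_{\star,r}\frac{u'-u}{u'}\le\frac1u-\frac1{u'}+\log\frac{u'}u .$$
Summing over $r$ and multiplying by $\sigma U_\star$ yields
$$\sigma(\pi_\star-2\zeta)\Lambda_{t+1}\le1+\sigma\log(10\theta/\sigma)\le1+\Delta/4.\tag{A.2}$$

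*The other gains stay small.* For $j\neq\star$, we have $|\alpha_r\gamma_{j,r}u_j^{(r)}|<1$. The gain therefore remains positive, and
$$\frac1{u_j^{(r+1)}}=\frac1{u_j^{(r)}}-\frac{\alpha_r\gamma_{j,r}}{1+\alpha_r\gamma_{j,r}u_j^{(r)}}\ge\frac1{u_j^{(r)}}-\alpha_r\bigl(\max\{\gamma_j,0\}+2\zeta\bigr).$$
Sum over $r$, and use (A.2), $\pi_\star\le1$ and $4\zeta\le\Delta/4$:
$$\frac{\sigma U_j}{u_j^{(t+1)}}\ge1-\Bigl(1+\frac\Delta4\Bigr)\frac{\pi_\star-\Delta+2\zeta}{\pi_\star-2\zeta}\ge1-\Bigl(1+\frac\Delta4\Bigr)\Bigl(1-\frac{3\Delta}4\Bigr)\ge\frac\Delta2 .$$
This closes the induction.

*The winner becomes large.* If $u_\star^{(I)}<\theta$, then every $\alpha_r\ge3\eta/(4M)$, and so $\Lambda_I\ge\frac34M^{32}$. But (A.2) gives $\Lambda_I\le3M^{31}$, a contradiction.

Finally, suppose all priorities are zero. While all gains lie in $(0,2\sigma]$, we have $|F|\le\zeta$. The recursion in (A.1) then holds with $\alpha_r=3\eta/4$ and $\gamma_{j,r}\le2\zeta$. The reciprocal bound gives
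$$1/u_j^{(t+1)}\ge M^{30}-2\zeta M^{60}\ge1/(2\sigma).$$
By induction, all gains remain in $(0,2\sigma]$. □

### A.2. Proof of Lemma 6.2

(a) The inactive units contribute at most $\tau=2M^{-8}$ to any preactivation. Let $k_j$ be the number of nonzero weights from $A$ to unit $j$. The active part of its preactivation takes at most $2^{k_j}$ values, and $\mathbb E\,2^{k_j}\le(1+1/M)^M\le e$. The bias has density $1/(4M)$. With probability at least $1-e\tau/(2M)$, each of these values plus the bias therefore has magnitude above $\tau$. A union bound over the $m$ units gives failure probability at most $e/M^3$.

(b) Consider two distinct active units with gains $p\ge q\ge1/M$, and prescribe a sign for each. Suppose unit $j$ has these signs as its two weights and has weight zero on the rest of $A$. Its active part computes the $\vee$ of the signed inputs if $b_j\in(p-q,p+q)$. It computes their $\wedge$ if $-b_j$ lies in that interval. Including the requirement $U_j>1-1/M$, each such event has probability at least
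$$\Bigl(\frac1{2M}\Bigr)^2\Bigl(1-\frac1M\Bigr)^M\cdot\frac{2/M}{4M}\cdot\frac2M\ge\frac1{16M^5}.$$

A signed copy needs one nonzero weight and a bias smaller in magnitude than the gain. A constant needs no nonzero weight on $A$ and a bias of the right sign. Both obey the same lower bound. There are at most $8M^2$ basic gates and $M^6$ independent units, so the probability that some gate is missing is at most $8M^2e^{-M/16}$. On event (a), the active part determines the unit.

(c) Condition on $W^\ell$ and $b^\ell$, which fixes the scores. If $\gamma_j>0$, then $\gamma_j\ge1/M$, so $\pi_j$ has density at most $2M$. It is independent of the other priorities, and hence $\mathbb P(|\pi_j-\pi_k|<\Delta)\le4M\Delta$ for $k\neq j$. A union bound over $m^2/2$ pairs and at most $M$ clients gives $2/M^2$.

The three failure probabilities sum to at most $3/M^2$. □

### A.3. Proof of Lemma 6.3

Suppose layer $\ell-1$ is sparse and the events of Lemma 6.2 hold. By Lemma 6.1, a unit that wins for some client has averaged gain between $\theta/n\ge1/M$ and $5\theta\le M$. Every other unit has averaged gain in $(0,2M^{-14}]$. Layer $\ell$ is thus sparse, and its active set consists of the at most $N$ winners. By induction, the events hold in all $T\le M$ rounds with probability at least $1-3/M$.

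Let $\phi^\ell_c$ be the winner of client $c$. If there is none, let it be a unit computing the constant $+1$. Every member of $\mathcal G^\ell$ is then a basic gate over the active units of layer $\ell-1$.

(a) Let $\chi\in\mathcal G^\ell$ be computed by a unit $j$ with $U_j>1-1/M$. If the client has no winner, all scores are nonpositive. Both constants are present, so both have score zero, which is maximal.

If the client has a winner, then $\gamma_\star\ge\pi_\star\ge\pi_j>\gamma_j-1/M$. Scores differ by multiples of $2/n_c\ge2/M$, and therefore $\gamma_\star\ge\gamma_j$.

In both cases $\phi_c^\ell$ makes no more mistakes than $\chi$. Since $\phi_c^{\ell-1}\in\mathcal G^\ell$, the comparison extends to all earlier gates.

(b) Let $\mathcal H$ contain the functions computed by layered networks of at most $T$ layers, with at most $N$ linear threshold gates per layer. Membership follows from Lemma 6.2(a). There are at most $2^{k^2+1}$ threshold functions of $k$ bits (Cover, 1965). Padding to exactly $T$ layers of $N$ gates and taking $k=\max\{N,d\}$ gives the bound.

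(c) Client $0$ has a positive score and hence a winner. The averaged gain of that unit is at least $7\theta/8$. All other averaged gains sum to at most $5\theta/8+2M^{-8}<7\theta/8$. The sum of their cubes is thus smaller than the cube of this one gain, so this unit determines the sign of $F^T$. □

## B. Generalization of the Shared Model

**Lemma B.1.** *Let $\xi=\sqrt{V/(2n)}\le1/80$. For any federation, with probability at least $1-\delta$,*
$$e_c(\phi_c^\ell)\le e_c(\chi)+2\xi\qquad\text{for all }c,\ \ell\le T,\ \chi\in\mathcal G^1\cup\dots\cup\mathcal G^\ell.\tag{B.1}$$
*On the same event, if client $0$ is a hub and $\operatorname{err}(\phi_0^T)<1/2-3\xi$, then $\operatorname{sign}F^T=\phi_0^T$.*

*Proof.* Let $\hat e_c(\phi)$ be the number of mistakes on $\mathcal Z_c$ divided by $n$. By Hoeffding's inequality, $|\hat e_c(\phi)-e_c(\phi)|\le\xi$ for all $c$ and all $\phi\in\mathcal H$, except with probability $2N|\mathcal H|e^{-V}\le\delta/4$. Lemma 6.3 fails with probability at most $3/M\le3\delta/4$. Its parts (a) and (b) give (B.1).

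For a hub, $n_0/n=\hat e_0(+1)+\hat e_0(-1)\ge1-\lambda-2\xi\ge7/8$. Moreover,
$$\hat e_0(\phi_0^T)\le(1-\lambda)\operatorname{err}(\phi^T_0)+\xi<\frac{1-\lambda}2-\xi\le\frac{n_0}{2n}.$$
Lemma 6.3(c) now applies. □

*Proof of Theorem 2.* The sample size gives $\xi\le\varepsilon/(40K(2\kappa)^D)\le\varepsilon/80$. Let $E_\ell$ be the maximum of $e_c(\phi^\ell_c)$ over clients of level at most $\ell$.

By (B.1), a level-one client has error at most $2\xi$ in every round. Any other client of level at most $\ell+1$ is built from two clients of level at most $\ell$. The gate that Lemma 6.4 forms from their features lies in $\mathcal G^{\ell+1}$. Therefore
$$E_1\le2\xi,\qquad E_{\ell+1}\le2\kappa E_\ell+2\xi .$$
It follows that $E_D\le2\xi(2\kappa)^D\le\varepsilon/(20K)$, which proves the first claim.

For the top client, $\operatorname{err}(\phi^D_{\bar c})\le\beta+KE_D\le\beta+\varepsilon/20$. This feature belongs to $\mathcal G^{D+1}$. For a hub we have $e_0=(1-\lambda)\operatorname{err}$, so (B.1) gives
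$$\operatorname{err}(\phi_0^T)\le\operatorname{err}(\phi_{\bar c}^D)+3\xi\le\beta+\varepsilon/10<1/2-3\xi.\tag{B.2}$$
Lemma B.1 completes the proof. □

## C. Proofs for Weak Heterogeneity and Deep Targets

### C.1. Proof of Theorem 3

Put $\xi'=8S\xi/\lambda$. Then $80\xi\le\xi'\le h2^{-D}/6$, and we work on the event of Lemma B.1. Write $\operatorname{cor}(\phi)=\mathbb E_P[y\phi(x)]$ and $\rho=\operatorname{cor}(\phi_0^T)$.

Each $\mathcal G^\ell$ is closed under negation. Applying (B.1) to the hub therefore gives
$$|\operatorname{cor}(\chi)|\le\rho+\xi'\qquad\text{for all }\chi\in\mathcal G^1\cup\dots\cup\mathcal G^T.\tag{C.1}$$
This includes every $\phi_c^\ell$ with $\ell\le D$.

For client $(g,+)$ and any $\phi$,
$$\sum_{x,y}\mu_{g,+}(x,y)\,y\phi(x)=\frac\lambda{2S}\Bigl(\operatorname{cor}(\phi)+h-2h\,P\{\phi\ne g\}\Bigr).$$
For $\ell\le D$ and $\chi\in\mathcal G^\ell$, (B.1) and (C.1) thus imply
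$$P\{\phi^\ell_{g,+}\ne g\}\le P\{\chi\ne g\}+\frac{2\rho+3\xi'}{2h}.$$

Let $q_\ell$ be the maximum of the left side over wires of depth at most $\ell$, and put $q_0=0$. For a leaf, take $\chi=g$ in round one and the client's previous feature afterwards. For a gate, take the same gate applied to the features of its two inputs. This yields $q_\ell\le2q_{\ell-1}+(2\rho+3\xi')/(2h)$.

Since $y=f(x)$, the feature of the output wire has correlation at least $1-2q_D$. By (C.1),
$$1\le\rho+\xi'+(2^D-1)\frac{2\rho+3\xi'}h\le2^D\,\frac{2\rho+3\xi'}h .$$
Hence $\rho\ge h2^{-D}/4$, and $\operatorname{err}(\phi^T_0)\le1/2-h2^{-D-3}<1/2-3\xi$. Lemma B.1 identifies $\phi_0^T$ with the shared classifier. □

### C.2. Proof of Theorem 4

**Branching programs.** Let $X_v$ be the set of inputs whose computation visits node $v$. An edge $a=(v\to w)$ is followed when its literal $\chi_a$ equals $+1$. Create the following clients:

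- one for each node $v$, with population $\{x\in X_v\}$;
- one for each edge $a=(v\to w)$, with population $\{x\in X_v:\ \chi_a(x)=+1\text{ or }y=-1\}$;
- one for each literal $\chi$, with population $\{\chi(x)=y\}$.

For each of them, let $\mu_c$ be $pP$ restricted to its population, where $p=1/(10N)$. A hub receives $\frac9{10}P$, and one more client receives the remaining mass. Choose $n$ so that $\xi\le p\varepsilon/(200S)$, and work on the event of Lemma B.1.

Literal clients and sink clients have level one, so their errors are at most $2\xi$ in every round. Fix an edge $a=(v\to w)$ and consider the gate $\phi^\ell_{\chi_a}\wedge\phi^\ell_w$. Suppose it errs on an example in the population of $a$.

- If $\chi_a(x)=y=+1$, then one of its two inputs errs.
- If $\chi_a(x)=+1$ and $y=-1$, then $\phi^\ell_w$ errs.
- If $\chi_a(x)=y=-1$, then $\phi^\ell_{\chi_a}$ errs.

Each error charged to $\phi^\ell_{\chi_a}$ lies in that literal's own population. Each error charged to $\phi^\ell_w$ is on an input that traverses $a$. By (B.1),
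$$e_a(\phi_a^{\ell+1})\le p\,P\{x\text{ traverses }a,\ \phi_w^\ell(x)\ne y\}+4\xi .$$
A non-sink node $v$ is built from its two outgoing edges $a,a'$, with $s=+1$ and $\kappa=1$. Lemma 6.4 and (B.1) give
$$e_v(\phi_v^{\ell+2})\le e_a(\phi_a^{\ell+1})+e_{a'}(\phi_{a'}^{\ell+1})+2\xi .$$

Let $E_t$ be the sum of $e_v(\phi_v^{2t+1})$ over the $S_t$ nodes at distance $t$ from the sinks. An input enters a node through at most one edge, so summing the two displays counts no error of $\phi_w$ twice:
$$E_0\le 2\xi S_0,\qquad E_{t+1}\le E_t+10\,\xi S_{t+1}.$$
Thus $E_L\le10S\xi$. The source client has measure $pP$, so its feature has pooled error at most $10S\xi/p\le\varepsilon/20$. The argument for (B.2), with $\beta=0$, finishes this case.

**Circuits.** Lemma 6.3 holds for arbitrary datasets, and Lemma 6.4 holds for arbitrary finite measures. The counting measures of the datasets $\mathcal Z_{g,+}$ satisfy (1) with $\kappa=1$. By induction on $\ell$, the feature $\phi^\ell_{g,+}$ makes no mistake on $\mathcal Z_{g,+}$ whenever $g$ has depth at most $\ell$.

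The client of the output wire holds all of $\mathcal Z$. Lemma 6.3(a) then shows that $\phi_0^{D+1}$ makes no mistake on $\mathcal Z$. Since $n_0/n=9/10$, part (c) gives $\operatorname{sign}F^T=\phi^{D+1}_0\in\mathcal H$.

The probability that some member of $\mathcal H$ with error above $\varepsilon$ is consistent with $\mathcal Z$ is at most $|\mathcal H|e^{-\varepsilon|\mathcal Z|}\le\delta/4$. Adding the failure probability $3/M\le3\delta/4$ of Lemma 6.3 completes the proof. □
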